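# Instrument Spaces That Dominate Every Candidate Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of kernel maximum moment restriction (KMMR) estimation depends on the kernel that defines the instrument space. With $p\ge2$ parameters, a list of $M$ kernels need not have a best member, because information matrices are only partially ordered. We ask instead for a space that *dominates* the list, meaning that it is at least as informative as every candidate in every direction. We prove three results.

1. Under second-moment conditions alone, every finite list contains at most $27p$ kernels whose sum dominates it. Some lists need $2p-1$.
2. Under conditional moment bounds, $p$ instruments learned from $n$ observations dominate the regularized information of every candidate, up to $O((\gamma+p\log n+\log M)/n)$ and terms quadratic in the error of a pilot estimate. Here $\gamma$ is the candidate's effective dimension.
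3. In smooth bounded models that some candidate strongly identifies, a single estimator competes with all strongly identifying KMMR estimators. With $N\gtrsim\log(MN)$ observations, its normalized mean squared error matrix exceeds each of their asymptotic covariances by at most $O(\log(MN)\log N/N)$.

Lower bounds match the second result for candidates of dimension at least $33p$, and the third for $p=1$ and $M\ge N^6$, each up to one logarithmic factor.

## 1 Introduction

Conditional moment restriction (CMR) models, with instrumental variable (IV) regression as the leading example, are a basic tool of econometrics and causal inference. A CMR can be tested against any function of the instrument, so every estimator has to choose which functions to use. A poor choice loses precision or even identification.

KMMR takes these functions from a reproducing kernel Hilbert space (RKHS) [1, 2], which turns the choice of instruments into the choice of a kernel. Zhang, Muandet, Schölkopf and Imaizumi [3] posed the problem of selecting among $M$ candidate spaces. They proposed the least complex candidate that identifies the parameter, and studied consistent selection of it. Their motivation was estimation error, but their results do not compare the error under the selected space with the error under the other candidates.

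Such a comparison meets an obstacle. With several parameters, one kernel can be best for one linear combination and useless for another. A scalar criterion has to give up some directions, while estimating weights for all $M$ candidates brings back the complexity that selection was meant to avoid.

**Our contributions.** We show that no direction has to be given up.

- **(a)** A number of candidates linear in $p$, and independent of $M$, dominates any finite list (Theorem 1).
- **(b)** Under conditional moment bounds and given a pilot estimate, a nearly dominating space can be learned. The oracle inequality is a finite-sample matrix inequality in which $p$ and $\log M$ enter additively (Theorem 2).
- **(c)** In smooth, bounded, strongly identified models, this gives an estimator that competes with every strongly identifying KMMR estimator in every direction, with leading constant one (Theorem 3).

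All three results allow nonlinear models, heteroskedasticity and arbitrary overlap between candidates. Theorem 4 gives lower bounds.

## 2 Preliminaries

### 2.1 Conditional moment restriction (CMR)

We observe i.i.d. copies of $(X,Z)$. A real residual $\varphi_\theta(X)$, with $\theta\in\Theta\subset\mathbb R^p$, satisfies $\mathbb E[\varphi_{\theta_0}(X)\mid Z]=0$. Dots denote derivatives in $\theta$, and $\succeq$ is the positive semidefinite order. Put
$$D_\theta(Z)=\mathbb E[\dot\varphi_\theta\mid Z],\qquad \sigma^2_\theta(Z)=\mathbb E[\varphi_\theta^2\mid Z],$$
and drop the subscript at $\theta_0$. Throughout, $0<\sigma^2<\infty$ and $\mathbb E[|D|^2/\sigma^2]<\infty$.

Let $\mathbb L$ be the Hilbert space of functions of $Z$ with inner product $\langle f,g\rangle=\mathbb E[\sigma^2fg]$ and norm $\|\cdot\|$. The optimal instrument is $h^*=D/\sigma^2$ [4]. Define $S:\mathbb R^p\to\mathbb L$ by $Sc=c^\top h^*$.

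**Information of an instrument space.** For a linear space $\mathcal V\subset\mathbb L$, define the symmetric matrix $\mathcal I(\mathcal V)$ by
$$c^\top\mathcal I(\mathcal V)c=\sup_{f\in\mathcal V}\{2\langle f,Sc\rangle-\|f\|^2\}=\|Sc\|^2-\operatorname{dist}(Sc,\mathcal V)^2.\tag{1}$$
For a vector $h$ of instruments, let $J_h=\mathbb E[hD^\top]$ and $\Omega_h=\mathbb E[\sigma^2hh^\top]$. The span of its components has information $\mathcal I(h)=J_h^\top\Omega_h^{+}J_h$. This is the inverse asymptotic covariance of the efficient generalized method of moments (GMM) based on $h$ [5]. If $h$ has $p$ components, taking $f=c^\top h$ in (1) gives
$$\mathcal I(h)\succeq\Psi(h):=J_h+J_h^\top-\Omega_h.\tag{2}$$

### 2.2 Kernel maximum moment restriction (KMMR)

Every kernel $k$ below is measurable, has a separable RKHS $\mathcal H_k$, and satisfies $\mathbb E[\sigma^2(Z)k(Z,Z)]<\infty$. KMMR minimizes the sample version $\hat R_k$ of
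$$R_k(\theta)=\|\mathbb E[\varphi_\theta(X)k(Z,\cdot)]\|_{\mathcal H_k}^2 .$$
Its first-order condition uses the $p$ instruments $g_k(z)=\mathbb E[k(z,Z)\dot\varphi_{\theta_0}(X)]$. The symmetric matrix $F_k=J_{g_k}$ is the one whose rank is tested in [3]. In regular identified models, the asymptotic covariance of KMMR is [2]
$$V_k=F_k^{-1}\Omega_{g_k}F_k^{-1}=\mathcal I(g_k)^{-1}.$$

One can also weight all the moments in $\mathcal H_k$ optimally, with a ridge $\lambda\ge0$ [6]. The corresponding *regularized information* is
$$c^\top\mathcal I_\lambda(k)c=\sup_{f\in\mathcal H_k}\{2\langle f,Sc\rangle-\|f\|^2-\lambda\|f\|_{\mathcal H_k}^2\}.\tag{3}$$
Let $K$ be the trace-class operator on $\mathcal H_k$ with $\langle f,Kf\rangle_{\mathcal H_k}=\|f\|^2$. As *effective dimension* we use $\gamma_k(\lambda)=\log\det(I+K/\lambda)$, which differs from the trace ratio in [3].

Any finite vector of instruments $h$ is covered by the kernel $k(z,z')=h(z)^\top h(z')$. For this kernel,
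$$\mathcal I_0(k)=\mathcal I(h),\qquad \gamma_k(\lambda)=\log\det(I+\Omega_h/\lambda).$$

## 3 Dominating instrument space (DIS)

Equation (1) suggests choosing the candidate that best predicts $h^*$. This can destroy identification. Take orthonormal $u,v,w\in\mathbb L$ and $h^*=(u+v/2,\;u-v/2)$. The space $\operatorname{span}\{u\}$ predicts each coordinate with squared error $1/4$, and $\operatorname{span}\{u+w,v\}$ does so with squared error $1/2$. Yet only the second has nonsingular information.

**The proposed optimality.** We therefore compare whole matrices.

**Definition 1.** An instrument space *dominates* a list of candidates if its information matrix is $\succeq$ the information matrix of each candidate.

A dominating space satisfies the rank condition whenever some candidate does. It also estimates every linear combination of $\theta_0$ at least as precisely as the candidate best suited to that combination. The sum of all $M$ candidates dominates trivially. The first theorem determines, up to a constant factor, how many are needed.

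**Theorem 1 (Size of a DIS).**

**(a)** For all kernels $k_1,\dots,k_M$ and every $\lambda\ge0$, there is a set $\mathcal J\subset\{1,\dots,M\}$ with $|\mathcal J|\le27p$ such that
$$\mathcal I_\lambda\Big(\sum_{j\in\mathcal J}k_j\Big)\succeq\mathcal I_\lambda(k_m)\qquad\text{for all }m .$$
Moreover, for every $\epsilon>0$ there is a vector $h$ of at most $27p$ functions, each belonging to one of the $\mathcal H_{k_m}$, such that $\mathcal I(h)\succeq\mathcal I_0(k_m)-\epsilon I$ for all $m$.

**(b)** For every $p$ there are a linear IV model and $2p-1$ candidate spaces, each with nonsingular information, such that no sum of fewer than $2p-1$ of them dominates the list at $\lambda=0$.

**Remark 1.** Apply (a) to the kernels $g_{k_m}(z)^\top g_{k_m}(z')$. It shows that among any number of regular KMMR estimators there are at most $27p$ whose instruments, combined by GMM, give an asymptotic covariance $\preceq V_{k_m}$ for every $m$.

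The proof starts from the best instrument that each candidate offers for each direction $c$. It regresses these instruments on their directions, under a design chosen by a fixed-point argument. The fitted linear map beats every candidate by a margin proportional to the residual sum of squares. This margin pays for keeping only $O(p)$ design points.

## 4 Directional aggregation of instruments (DAI)

The same regression can be carried out on data, with the design updated after each observation. We first learn the instrument space and then use it for estimation.

### 4.1 Step 1: learning the instrument space

Let $\tilde\theta$ be a pilot estimate. The pilot and the kernels may depend on earlier data, on which we condition. The candidates may therefore include instruments fitted by neural networks or any other method.

**Assumption 1 (Conditional moments).** For a known $A\ge1$ and for $\theta\in\{\theta_0,\tilde\theta\}$, almost surely,
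$$\sigma_\theta^2\ge1/A,\qquad \mathbb E[\varphi_\theta^4\mid Z]\le A,\qquad \mathbb E[\dot\varphi_\theta\dot\varphi_\theta^\top\mid Z]\preceq AI,\qquad|D_\theta|\le A .$$

The last two conditions need not deteriorate with $p$. Consider series IV regression with an orthonormal basis. If the conditional law of the regressor given $Z$ has density at most $A$ relative to its marginal law, both conditions hold for every $p$. The last one follows from Bessel's inequality.

**The procedure.** Set $B=A^2$, $C_0=16A^5$ and $\eta=1/(56AC_0)$. Let $\mu$ be the uniform mixture of the centered Gaussian processes with covariances
$$\frac{2^{j+1}}{\eta n}\,k_m,\qquad 1\le m\le M,\quad 0\le j\le\lceil2\log_2n\rceil .$$
Each process is realized as a Gaussian series in an orthonormal basis of its RKHS. Write $\bar f$ for $f$ clipped to $[-2B,2B]$, and $[x]$ for $x$ clipped to $[-1,1]$.

We maintain a probability measure $\pi_t$ on pairs $(u,f)$ of a direction and an instrument. Under $\pi_1$, $u$ is uniform on the ball of radius 2 in $\mathbb R^p$ and $f\sim\mu$ independently. For $t=1,\dots,n$:

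1. Regress the instruments on the directions:
$$h_t(z)=\operatorname*{argmin}_{a\in\mathbb R^p,\ |a|\le B}\int(\bar f(z)-u^\top a)^2\,d\pi_t(u,f).\tag{4}$$
2. With $\Delta_t=\bar f-u^\top h_t$, compute
$$s_t=\eta\Delta_t(Z_t),\qquad \xi_t=u^\top\{\dot\varphi_{\tilde\theta}(X_t)-\varphi_{\tilde\theta}(X_t)^2h_t(Z_t)\}.$$
3. Update $d\pi_{t+1}\propto e^{\Lambda_t}d\pi_t$, where $\Lambda_t=[s_t\xi_t]-2C_0s_t^2$.

The output is the vector of $p$ instruments $\hat h=n^{-1}\sum_th_t$.

We measure the error of the pilot by
$$\epsilon_1=\operatorname{ess\,sup}|\sigma_{\tilde\theta}^2/\sigma^2-1|,\qquad \epsilon_2^2=\|\mathbb E(D_{\tilde\theta}-D)(D_{\tilde\theta}-D)^\top\|_{\rm op}.$$
In linear models $\epsilon_2=0$.

**Theorem 2 (Matrix oracle inequality).** Suppose Assumption 1 holds, $n\ge3$ and $\epsilon_1\le1/8$. With probability at least $1-\delta$, simultaneously for all $m\le M$ and all $\lambda\in[n^{-2},1]$,
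$$\mathcal I(\hat h)\succeq\Psi(\hat h)\succeq\frac{\mathcal I_\lambda(k_m)}{1+4\epsilon_1^2}-C\left(\frac{\gamma_{k_m}(\lambda)+p\log n+\log(M/\delta)}{n}+\epsilon_2^2\right)I .$$
The constant $C$ depends only on $A$.

**Remark 2.** This one inequality addresses both concerns of [3]. If the right-hand side is positive definite for some candidate, then $\hat h$ satisfies the rank condition, and no preliminary test is needed. Each comparison is charged only for the complexity of the candidate being compared. Adding an overly rich kernel to the list costs nothing beyond the change in $\log M$.

### 4.2 Step 2: parameter estimation

**Assumption 2 (Regularity and identifiability).** The following hold for known $A,\kappa>0$.

- $\Theta$ is compact and convex, lies in the ball of radius $A$ about the origin, and contains the ball of radius $\kappa$ about $\theta_0$.
- $\varphi_\theta$ and its first three derivatives are continuous in $\theta$ and bounded by $A$, and $\sigma_\theta^2\ge1/A$ for all $\theta$.
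- $k_m(z,z)\le1$ for all $m$ and $z$.
- The set of strongly identifying candidates,
$$\mathcal M=\{m:R_{k_m}(\theta)\ge\kappa^2|\theta-\theta_0|^2\text{ for all }\theta\in\Theta\},$$
is nonempty. It need not be known.

**The estimator.** Suppose there are $N$ observations. Put $\ell=\log(MN)$ and $n_0=\lceil C_1\ell\rceil$, for a sufficiently large constant $C_1=C_1(p,A,\kappa)$. Halve $N$ repeatedly to obtain $t_0<\dots<t_r=N$, with $t_{j-1}=\lfloor t_j/2\rfloor$ and $n_0\le t_0<2n_0$. Block $j$ consists of the $n_j=t_j-t_{j-1}$ observations that follow the first $t_{j-1}$. For each $j=1,\dots,r$:

1. Split the first $t_{j-1}$ observations into halves. On the first half, compute $\tilde\theta\in\operatorname{argmin}_\theta\max_m\hat R_{k_m}(\theta)$. Let $\hat b_m(z)$ be the average over that half of $k_m(z,Z_i)\,(\dot\varphi_{\tilde\theta},\operatorname{vec}\ddot\varphi_{\tilde\theta})(X_i)$.
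2. On the second half, run DAI with the kernels $\hat k_m(z,z')=\hat b_m(z)^\top\hat b_m(z')$ to obtain $\hat h$. Use the constant for Assumption 1 that Assumption 2 implies.
3. On block $j$, let $\check\theta$ be a root in $\Theta$ of $\sum_i\hat h(Z_i)\varphi_\theta(X_i)=0$ nearest to $\tilde\theta$. If there is none, take $\tilde\theta$. Compute $\check\theta'$ and $\check\theta''$ in the same way on the two halves of the block, of sizes $n_j'$ and $n_j''$. Apply the half-sample jackknife:
$$\hat\theta_j=2\check\theta-(n_j'\check\theta'+n_j''\check\theta'')/n_j .$$

The final estimator is $\hat\theta=\sum_jn_j\hat\theta_j/(N-t_0)$.

**Theorem 3 (One estimator against all kernels).** Suppose Assumption 2 holds, $N\ge3$ and $N\ge4n_0$. Then for every $m\in\mathcal M$,
$$N\,\mathbb E\big[(\hat\theta-\theta_0)(\hat\theta-\theta_0)^\top\big]\preceq V_{k_m}+C\,\frac{\log(MN)\log N}{N}\,I ,$$
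where $C$ depends only on $p$, $A$ and $\kappa$.

The remainder does not depend on the bandwidths, the effective dimensions or the dimension of $Z$, except through $\kappa$.

### 4.3 Lower bounds

**Theorem 4.**

**(a)** Let $d\ge32p$ and $\ell_0:=d/16+\log M\le n/2$. There are spaces $\mathcal V_1,\dots,\mathcal V_M$ of dimension $d+p-1$, and a family of linear IV models satisfying Assumption 1 with $A=2$ and $\tilde\theta=\theta_0$, with the following property. For every rule that returns at most $p$ instruments $\hat h$ from $n$ observations, there are a model and an index $m$ such that
$$\mathbb P\Big(\mathcal I(\hat h)\succeq\mathcal I(\mathcal V_m)-\frac{\ell_0}{4n}I\Big)\le e^{-\ell_0/4}.$$

**(b)** Let $p=1$ and $N^6\le M\le e^N$. There are $M$ kernels and a family of linear IV models satisfying Assumption 2 with absolute constants, in which every kernel is strongly identifying, such that every estimator has
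$$\sup\Big\{N\,\mathbb E(\hat\theta-\theta_0)^2-\min_mV_{k_m}\Big\}\ge\frac{\log M-C}{16N}.$$
The supremum is over the family, and $C$ is an absolute constant.

In (a), apply Theorem 2 with $\lambda=1/n$ to the kernels built from orthonormal bases of the $\mathcal V_m$. At a fixed confidence level, the deficit is $O((d\log n+\log M)/n)$. The dependence on $M$ is therefore optimal, and the dependence on $d$ is optimal up to $\log n$. Part (b) matches Theorem 3 up to a factor $\log N$.

## 5 Related work

Existing rules for choosing instruments reduce the comparison to a scalar. Donald and Newey [7] minimize an approximate mean squared error of a chosen linear combination. Kuersteiner and Okui [8] and Carrasco [9] develop this approach for first-stage averaging and for regularization. Information criteria penalize a determinant [10] or the KMMR loss [3]. Machine learning methods estimate the optimal instrument by prediction [11, 12] or learn an instrument kernel [13]. Recent adaptive results for conditional moment models address the choice of structural model or regularization level [14, 15]. We know of no earlier guarantee that compares one learned space, in the matrix order, with every member of an arbitrary list.

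When the candidates are mutually orthogonal, their information matrices add. Theorem 1 then follows from the existence of volumetric spanners of linear size [16, 17]. The example in part (b) belongs to this case, and we do not claim it as new. For overlapping candidates, information is neither additive nor submodular. Lemma 1, which handles this case, is in the spirit of the Kiefer–Wolfowitz equivalence theorem [18]. Lemma 2 is a version of the barrier argument of Batson, Spielman and Srivastava [19], in its two-set [20] and stable-rank [21] forms. The device of reproducing a leading subspace exactly and bounding the remaining tail comes from sampling theory [22].

For a single scalar loss, aggregation at rate $\log M/n$ is classical [23, 24, 25]. Applying it to each direction separately gives a different instrument for each direction, and these need not lie in a $p$-dimensional space. The regression (4) removes that obstacle. The analysis combines second-order exponential weights [25], Catoni's truncation [26], and the idea of choosing forecasts so that a potential cannot grow, which has been used for several losses at once [27, 28].

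## 6 Conclusions

A list of instrument spaces may have no best member, but $O(p)$ of its members always dominate it. Under the stated conditions, a nearly dominating space can be learned at a cost logarithmic in the length of the list, and the guarantee carries over to an estimator.

The results are statistical. DAI requires integration against $\pi_t$, and we give neither a polynomial-time implementation nor experiments. Theorem 3 compares with the asymptotic covariance of KMMR and requires strong identification. The best constant in Theorem 1 and the logarithmic gaps in Section 4.3 remain open.

# Appendix

## A Construction of a DIS

Let $P_1,\dots,P_M$ be orthogonal projections in a Hilbert space, and let $S$ map $\mathbb R^p$ linearly into that space, with $\|S\|\le1$. For $\omega=(m,c)$ with $|c|=1$, write $c_\omega=c$ and $e_\omega=(P_m-I)Sc$.

For a finitely supported probability measure $w$ with $Q=\int c_\omega c_\omega^\top dw$ invertible, define the least squares fit, its residuals and their mean square:
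$$T=\Big(\int e_\omega c_\omega^\top dw\Big)Q^{-1},\qquad r_\omega=e_\omega-Tc_\omega,\qquad\rho=\int\|r_\omega\|^2dw .$$
The normal equations are $\int r_\omega c_\omega^\top dw=0$.

**Lemma 1 (Equilibrium design).** For every $\epsilon\in(0,1/2)$ there is such a $w$ for which
$$\|Tc\|^2+\frac\rho p\,c^\top Q^{-1}c\le\|e_{(m,c)}\|^2+3\epsilon\qquad\text{for all }m\text{ and all unit vectors }c .$$

*Proof.* Put
$$\psi_w(m,c)=\|Tc\|^2+\frac\rho p\,c^\top Q^{-1}c-\|e_{(m,c)}\|^2 .$$
Then $\psi_w\ge-1$. The normal equations give $\int\|e_\omega\|^2dw=\int\|Tc_\omega\|^2dw+\rho$. Also $\int c_\omega^\top Q^{-1}c_\omega\,dw=p$. Hence $\int\psi_w\,dw=0$.

Let $w_0$ be uniform on the $p$ pairs $(1,c)$ with $c$ a coordinate vector. Consider designs $w=(1-\epsilon)v+\epsilon w_0$, with $v$ a probability measure. They satisfy $Q\succeq\epsilon I/p$, so the quadratic forms $\psi_w(m,\cdot)$ are bounded in terms of $p$ and $\epsilon$ alone. We can therefore fix a finite set $\mathcal A$ of pairs such that $\sup\psi_w\le\max_{\mathcal A}\psi_w+\epsilon$ for all these designs.

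Map each probability vector $v$ on $\mathcal A$ to the set of probability vectors supported on the maximizers of $\psi_w$ over $\mathcal A$. Since $\psi_w$ is continuous in $v$, Kakutani's theorem gives a fixed point. At that point,
$$0=\int\psi_w\,dw\ge(1-\epsilon)\max_{\mathcal A}\psi_w-\epsilon .$$
So $\max_{\mathcal A}\psi_w\le2\epsilon$, and the claim follows. ∎

**Lemma 2 (Sparsification).** Let $w$ be a probability measure with full support on a finite set. Let $a_\omega\in\mathbb R^d$, with $1\le d\le7p$, satisfy $\int aa^\top dw=I$. Let $b_\omega$ be vectors in a Euclidean space, and suppose that $\Sigma=\int bb^\top dw$ satisfies
$$\operatorname{tr}\Sigma+5p\|\Sigma\|_{\rm op}\le\rho .$$
Then there are weights $s_\omega\ge0$, at most $27p$ of them nonzero, such that
$$\sum s_\omega a_\omega a_\omega^\top\succeq I,\qquad\sum s_\omega b_\omega b_\omega^\top\preceq\frac\rho pI .$$

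*Proof.* We build $\mathsf A=\sum saa^\top$ and $\mathsf B=\sum sbb^\top$ from zero, one term at a time. A lower barrier starts at $l=-(\sqrt{189}-7)p$ and advances by $\delta_-=1-\sqrt{7/27}$ at each step. An upper barrier starts at $u=\rho$ and advances by $\delta_+=\rho/(5p)$. We maintain
$$\mathsf A\succ lI,\quad\operatorname{tr}(\mathsf A-lI)^{-1}\le\frac1{\delta_-}-1,\qquad \mathsf B\prec uI,\quad\operatorname{tr}\Sigma(uI-\mathsf B)^{-1}\le\frac{\operatorname{tr}\Sigma}\rho .$$
These conditions hold initially. If $\Sigma=0$, omit the upper barrier and set $U=0$ below.

*Lower barrier.* Let $X=(\mathsf A-lI)^{-1}$ and $Y=(\mathsf A-(l+\delta_-)I)^{-1}$. Here $Y\succ0$, because $\operatorname{tr}X<1/\delta_-$. By the Sherman–Morrison formula, adding $saa^\top$ preserves the lower conditions if
$$0<1/s\le L(\omega):=\frac{a^\top Y^2a}{\operatorname{tr}(Y-X)}-a^\top Ya .$$
Using $Y-X=\delta_-XY$,
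$$\int L\,dw=\frac1{\delta_-}-\operatorname{tr}X+\frac{\operatorname{tr}XY^2}{\operatorname{tr}XY}-\delta_-\operatorname{tr}XY\ge1 .$$
The inequality follows from $(\operatorname{tr}XY)^2\le\operatorname{tr}X\cdot\operatorname{tr}XY^2\le\operatorname{tr}XY^2/\delta_-$.

*Upper barrier.* Now let $X=(uI-\mathsf B)^{-1}$ and $Y=((u+\delta_+)I-\mathsf B)^{-1}$. Adding $sbb^\top$ preserves the upper conditions if
$$1/s\ge U(\omega):=b^\top Yb+\frac{b^\top Y\Sigma Yb}{\operatorname{tr}\Sigma(X-Y)} .$$
The last term is positive when $b\ne0$, so the barrier is not reached. We have $X-Y\succeq\delta_+Y^2$ and $\operatorname{tr}\Sigma Y\Sigma Y\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma Y^2$. Therefore
$$\int U\,dw\le\frac{\operatorname{tr}\Sigma}\rho+\frac{\|\Sigma\|_{\rm op}}{\delta_+}\le1 .$$

Since $U\ge0$, some $\omega$ has $L(\omega)>0$ and $L(\omega)\ge U(\omega)$. Add it with weight $s=1/L(\omega)$. After $27p$ steps, $l=(34-2\sqrt{189})p>6.5p$ and $u=6.4\rho$. Dividing all weights by $l$ finishes the proof. ∎

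## B Proofs

### B.1 Proof of Theorem 1

**(a)** First let $\lambda=0$. Let $P_m$ be the projection onto the closure of $\mathcal H_{k_m}$ in $\mathbb L$, and rescale so that $\|S\|\le1$. Take $w$ from Lemma 1 and work on its support.

Let $\Pi$ be the projection onto the span of the range of $T$ and the leading $5p$ eigenvectors of $\int r\otimes r\,dw$. If that operator has smaller rank, use its whole range. Put $b_\omega=(I-\Pi)r_\omega$. Write $\mu_1\ge\mu_2\ge\dots$ for the eigenvalues, which sum to $\rho$. Then $\Sigma=\int b\otimes b\,dw$ satisfies
$$\operatorname{tr}\Sigma+5p\|\Sigma\|_{\rm op}\le\sum_{i>5p}\mu_i+5p\,\mu_{5p+1}\le\rho .$$
The coordinates of $c_\omega$ and of $\Pi r_\omega$ span a subspace $\mathcal F\subset L^2(w)$ of dimension at most $7p$. Let $a_\omega$ list the values of an orthonormal basis of $\mathcal F$. Apply Lemma 2, and put $\mathsf A=\sum s_\omega a_\omega a_\omega^\top\succeq I$.

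Fix a unit vector $c$. The function $\omega\mapsto c_\omega^\top Q^{-1}c$ belongs to $\mathcal F$, so it equals $a_\omega^\top y$ for some $y$ with $|y|^2=c^\top Q^{-1}c$. Define $\alpha_\omega=s_\omega a_\omega^\top\mathsf A^{-1}y$. Then $\sum\alpha_\omega a_\omega=y$, which means
$$\sum_\omega\alpha_\omega g(\omega)=\int g(\omega)\,c_\omega^\top Q^{-1}c\;dw\qquad\text{for all }g\in\mathcal F .$$
In particular $\sum\alpha_\omega c_\omega=c$. By the normal equations, also $\sum\alpha_\omega\Pi r_\omega=0$.

The function $f_\omega=Sc_\omega+e_\omega$ lies in the closure of a single candidate, and
$$\sum\alpha_\omega f_\omega-Sc=\sum\alpha_\omega e_\omega=Tc+\sum\alpha_\omega b_\omega .$$
The two terms on the right are orthogonal. Moreover,
$$\Big\|\sum\alpha_\omega b_\omega\Big\|^2\le\frac\rho p\sum_{s_\omega>0}\frac{\alpha_\omega^2}{s_\omega}=\frac\rho p\,y^\top\mathsf A^{-1}y\le\frac\rho p\,c^\top Q^{-1}c .$$
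Let $\mathcal V$ be the span of the at most $27p$ functions $f_\omega$ with $s_\omega>0$. It does not depend on $c$. Lemma 1 now gives
$$\operatorname{dist}(Sc,\mathcal V)^2\le\|(I-P_m)Sc\|^2+3\epsilon\qquad\text{for all }m\text{ and all unit }c .$$
By (1), $\mathcal I(\mathcal V)\succeq\mathcal I_0(k_m)-3\epsilon I$ for all $m$. The coefficients $\alpha_\omega$ are linear in $c$, so each $f_\omega$ can be replaced by a nearby element of its RKHS at an arbitrarily small uniform cost. This proves the second assertion.

Now let $\epsilon\to0$. There are finitely many subsets of candidates, so one subset of size at most $27p$ works along a sequence. This proves the first assertion for $\lambda=0$.

For $\lambda>0$, run the same argument in $\mathbb L\oplus\bigoplus_m\mathcal H_{k_m}$, with $S$ mapping into the first summand. Represent $f\in\mathcal H_{k_m}$ by $f$ in the first summand and $\sqrt\lambda f$ in summand $m$. The information of this subspace is (3). Since
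$$\Big\|\sum_{j\in\mathcal J}f_j\Big\|^2_{\mathcal H_{\sum_{\mathcal J}k_j}}\le\sum_{j\in\mathcal J}\|f_j\|^2_{\mathcal H_{k_j}},$$
the sum of the selected subspaces has information $\preceq\mathcal I_\lambda(\sum_{\mathcal J}k_j)$.

**(b)** Let $M=2p-1$. Choose $u_1,\dots,u_M\in\mathbb R^p$ with $\sum u_ju_j^\top=I$ and $|u_j|^2=p/M$. For example, take as coordinates of $u_j$ the numbers $\sqrt{2/M}\cos(2\pi ij/M)$ and $\sqrt{2/M}\sin(2\pi ij/M)$ for $1\le i\le\lfloor p/2\rfloor$, together with $M^{-1/2}$ if $p$ is odd.

Let $Z$ consist of independent signs $\chi_j$ and independent sign vectors $\zeta_j\in\{\pm1\}^p$. Take a linear IV model with $\sigma^2=1$ and
$$D=\sum_j\Big(u_j\chi_j+\frac{\zeta_j}{2M}\Big).$$
Candidate $j$ is spanned by $\chi_j$ and the coordinates of $\zeta_j$. Its information is $u_ju_j^\top+I/(4M^2)$, and these matrices add across candidates. If candidate $m$ is omitted, the information in direction $u_m/|u_m|$ is at most
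$$1-\frac pM+\frac1{4M}<\frac pM .$$
Candidate $m$ alone has more than $p/M$ in that direction. ∎

### B.2 Proof of Theorem 2

A tilde denotes evaluation at $\tilde\theta$. Both $h^*$ and $\tilde h^*=\tilde D/\tilde\sigma^2$ have Euclidean norm at most $B$. Let $\mathbb E_t$ denote expectation given the first $t-1$ observations. For a fixed pair $(u,f)$ put
$$\bar\xi_t=\mathbb E_t[\xi_t\mid Z_t]=\tilde\sigma^2(Z_t)\,u^\top(\tilde h^*-h_t)(Z_t),\qquad\Gamma_t=\mathbb E_t[\Delta_t(Z_t)\bar\xi_t].$$
Assumption 1 gives $\mathbb E_t[\xi_t^2\mid Z_t]\le8A+8AB^2\le C_0$. Since $|\Delta_t|\le4B$, the choice of $\eta$ gives $C_0s_t^2\le1/4$, and hence $|s_t\bar\xi_t|\le1/2$.

For all real $x$ we have $e^{\pm[x]}\le1\pm x+x^2$. It follows that
$$\mathbb E_t[e^{\Lambda_t}\mid Z_t]\le(1+s_t\bar\xi_t+C_0s_t^2)e^{-2C_0s_t^2}\le1+s_t\bar\xi_t,\tag{5}$$
$$\mathbb E_t[e^{-\Lambda_t}\mid Z_t]\le(1-s_t\bar\xi_t+C_0s_t^2)e^{2C_0s_t^2}\le1-s_t\bar\xi_t+7C_0s_t^2.\tag{6}$$

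**Step 1: two supermartingales.** The minimizer in (4) is unique, because $\pi_t$ is equivalent to $\pi_1$. Its optimality condition is
$$\int\Delta_t(z)\,u^\top(a-h_t(z))\,d\pi_t\le0\qquad\text{for all }|a|\le B .$$
Taking $a=\tilde h^*(z)$ shows that $\int s_t\bar\xi_t\,d\pi_t\le0$. By (5), the total weight $\int\exp(\sum_{i\le t}\Lambda_i)\,d\pi_1$ is a supermartingale. Thus
$$\mathbb E\int e^{\sum_t\Lambda_t}d\pi_1\le1 .$$

Next, $\mathbb E_t\Delta_t(Z_t)^2\le A\|\Delta_t\|^2$ and $7C_0A\eta=1/8$. So (6) gives
$$\mathbb E_te^{-\Lambda_t}\le\exp(-\eta\Gamma_t+\eta\|\Delta_t\|^2/8).$$
With $G=\sum_t(\Gamma_t-\|\Delta_t\|^2/8)$, iterating yields $\mathbb E\int e^{\eta G-\sum_t\Lambda_t}d\pi_1\le1$.

By Cauchy–Schwarz, these two bounds imply $\mathbb E\int e^{\eta G/2}d\pi_1\le1$. Apply Markov's inequality and the variational formula for relative entropy. With probability at least $1-\delta$, for all probability measures $\nu$ simultaneously,
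$$\int2G\,d\nu\le\frac4\eta\{\mathrm{KL}(\nu\|\pi_1)+\log(1/\delta)\}.\tag{7}$$
We work on this event.

**Step 2: from $G$ to prediction error.** Expanding the square gives
$$\|u^\top h_t-Su\|^2-\|\bar f-Su\|^2=2\langle\Delta_t,Su-u^\top h_t\rangle-\|\Delta_t\|^2 .$$
Since $u^\top h_t=\bar f-\Delta_t$ and $|u|\le2$,
$$\begin{aligned}\langle\Delta_t,Su-u^\top h_t\rangle-\Gamma_t&=\mathbb E_t[\Delta_tu^\top(D-\tilde D)]+\mathbb E_t[\Delta_t(\tilde\sigma^2-\sigma^2)u^\top h_t]\\&\le2\sqrt A\,\epsilon_2\|\Delta_t\|+\epsilon_1\|\Delta_t\|(\|f\|+\|\Delta_t\|).\end{aligned}$$
Clipping does not increase the distance from $f$ to $Su$, because $|Su|\le2B$. Using $\epsilon_1\le1/8$ and Young's inequality twice, we get
$$\|u^\top h_t-Su\|^2\le\|f-Su\|^2+4\epsilon_1^2\|f\|^2+16A\epsilon_2^2+2\Gamma_t-\tfrac14\|\Delta_t\|^2.\tag{8}$$

Fix a unit vector $c$ and a law $q$ for $f$. Let $\nu$ make $u$ uniform on the ball of radius $n^{-1/2}$ about $c$, independently of $f\sim q$. Then
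$$\mathrm{KL}(\nu\|\pi_1)=p\log(2\sqrt n)+\mathrm{KL}(q\|\mu).$$
Since $\|S\|^2\le A^3$, also
$$\int\|f-Su\|^2d\nu\le\int\|f-Sc\|^2dq+A^3/n .$$

Average (8) over $t$ and $\nu$, apply Jensen's inequality on the left, and use (7). Because $c^\top\Psi(\hat h)c=\|Sc\|^2-\|c^\top\hat h-Sc\|^2$, we obtain
$$\begin{aligned}c^\top\Psi(\hat h)c\ge{}&\int\{2\langle f,Sc\rangle-(1+4\epsilon_1^2)\|f\|^2\}\,dq-\frac{4\,\mathrm{KL}(q\|\mu)}{\eta n}\\&-C\Big(\frac{p\log n+\log(1/\delta)}n+\epsilon_2^2\Big).\end{aligned}\tag{9}$$

**Step 3: choice of $q$.** Fix $m$, $\lambda$ and $f_0\in\mathcal H_{k_m}$. Let $K$ and $\gamma$ refer to $k_m$. One component of $\mu$ has covariance $vk_m$ with
$$\frac2{\eta n\lambda}\le v<\frac4{\eta n\lambda}.$$
Let $\tau_i$ be the eigenvalues of $K$. In the corresponding orthonormal basis of $\mathcal H_{k_m}$, this component has independent $N(0,v)$ coefficients.

Let $q$ have independent Gaussian coefficients, with means given by $f_0$ and variances $v/(1+\tau_i/\lambda)$. Then
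$$\mathrm{KL}(q\|\mu)\le\frac{\|f_0\|^2_{\mathcal H_{k_m}}}{2v}+\frac{\gamma(\lambda)}2+\log M+\log(2+2\log_2n).$$
Using $x/(1+x)\le\log(1+x)$,
$$\int\|f-f_0\|^2dq=v\lambda\sum_i\frac{\tau_i}{\lambda+\tau_i}\le\frac{4\gamma(\lambda)}{\eta n}.$$
Substituting in (9), $c^\top\Psi(\hat h)c$ is at least
$$2\langle f_0,Sc\rangle-(1+4\epsilon_1^2)\{\|f_0\|^2+\lambda\|f_0\|^2_{\mathcal H_{k_m}}\}$$
minus the remainder in the theorem. The supremum of this expression over $f_0$ is $c^\top\mathcal I_\lambda(k_m)c/(1+4\epsilon_1^2)$. The event (7) does not depend on $c$, $m$ or $\lambda$, so the proof is complete. ∎

### B.3 Proof of Theorem 3

Constants in Steps 1 and 2 depend only on $p,A,\kappa$, and $C_1$ is chosen after them. Since $n_j\ge C_1\ell$, we may then treat $\ell/n_j$ as smaller than any required constant.

Fix $m\in\mathcal M$, and write $g,F,\Omega,V$ for $g_{k_m},F_{k_m},\Omega_{g_{k_m}},V_{k_m}$. Expanding $R_{k_m}$ at $\theta_0$ gives $F\succeq\kappa^2I$. Both $F$ and $\Omega$ are bounded. For a unit vector $c$,
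$$\kappa^2\le c^\top Fc=\langle c^\top g,Sc\rangle\le C\|c^\top g\|,$$
so $\Omega$ is also bounded below. Hence $V$, $V^{-1}$ and $H=F\Omega^{-1}$ are bounded, and $\Psi(Hg)=V^{-1}$.

**Step 1: the instrument for one block.** Fix a block and write $n=n_j$. Every subsample used for this block has size comparable to $n$. Let $\hat g(z)$ be the average of $k_m(z,Z_i)\dot\varphi_{\theta_0}(X_i)$ over the pilot sample.

An average of $n$ independent, centered, bounded Hilbert-space vectors has expected norm $O(n^{-1/2})$. By the bounded differences inequality, its norm is at most $C\sqrt{(1+x)/n}$ with probability at least $1-e^{-x}$. Apply this to all $M$ kernels on an $N^{-1}$-net of $\Theta$, use the Lipschitz bound on $\varphi_\theta$, and apply it once more to $\hat g$. With probability at least $1-N^{-4}/2$,
$$\max_{m'}\sup_\theta\big|\hat R_{k_{m'}}(\theta)^{1/2}-R_{k_{m'}}(\theta)^{1/2}\big|+\sup_z|\hat g(z)-g(z)|\le C\sqrt{\ell/n}.$$
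All the population losses vanish at $\theta_0$, and $\mathcal M$ is nonempty. On this event, therefore,
$$|\tilde\theta-\theta_0|+\epsilon_1+\epsilon_2\le C\sqrt{\ell/n}.$$

Let $\tilde g(z)$ be the average over the pilot sample of
$$k_m(z,Z_i)\{\dot\varphi_{\tilde\theta}(X_i)+\ddot\varphi_{\tilde\theta}(X_i)(\theta_0-\tilde\theta)\}.$$
The components of $H\tilde g$ have bounded norm in $\mathcal H_{\hat k_m}$. By Taylor's theorem, $\sup_z|\tilde g-\hat g|\le C\ell/n$. Thus
$$\mathcal I_{1/n}(\hat k_m)\succeq\Psi(H\hat g)-(C\ell/n)I .$$
The kernel $\hat k_m$ is bounded and has rank at most $p+p^2$, so $\gamma_{\hat k_m}(1/n)\le C\log n$.

The map $\Psi$ is quadratic. Hence
$$\Psi(H\hat g)=V^{-1}+\Xi+O\big(\sup_z|\hat g-g|^2\big),$$
where the symmetric matrix $\Xi$ is linear in $\hat g-g$. In particular, $\Xi$ is bounded and $\mathbb E\Xi=0$.

Apply Theorem 2 with $\delta=N^{-4}/2$. We obtain an event $\mathcal E$ of probability at least $1-N^{-4}$, determined by the data before the block, on which
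$$\mathcal I(\hat h)\succeq\Psi(\hat h)\succeq V^{-1}+\Xi-(C\ell/n)I,\qquad\|\Xi\|_{\rm op}\le C\sqrt{\ell/n}.\tag{10}$$
Inverting gives $\mathcal I(\hat h)^{-1}\preceq V-V\Xi V+(C\ell/n)I$ on $\mathcal E$. Since $\mathbb E[\Xi\mathbf 1_{\mathcal E}]=O(N^{-4})$,
$$\mathbb E[\mathcal I(\hat h)^{-1}\mathbf 1_{\mathcal E}]\preceq V+(C\ell/n)I.\tag{11}$$

**Step 2: the estimator for one block.** Condition on the earlier data, and suppose $\mathcal E$ holds. By (2) and (10), the symmetric part of $J=J_{\hat h}$ is bounded below, so $J^{-1}$ is bounded.

Let $\bar Y$ be the centered sample mean, over the block, of the bounded array $(\hat h\varphi,\ \hat h\dot\varphi^\top,\ \hat h\otimes\ddot\varphi)$ evaluated at $\theta_0$. When $|\bar Y|$ is below a small constant, the map
$$\theta\mapsto\theta-J^{-1}\frac1n\sum_i\hat h(Z_i)\varphi_\theta(X_i)$$
is a contraction, with constant $1/2$, of a ball of fixed radius about $\theta_0$. The estimating equation then has exactly one root in that ball, at distance $O(|\bar Y|)$ from $\theta_0$. It is the root nearest to $\tilde\theta$, because $|\tilde\theta-\theta_0|$ is also small relative to the radius.

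A second-order Taylor expansion of the estimating equation gives
$$\check\theta-\theta_0=\mathsf L\bar Y+\mathsf Q(\bar Y)+O(|\bar Y|^3),\qquad\mathsf L\bar Y=-J^{-1}\frac1n\sum_i\hat h(Z_i)\varphi_{\theta_0}(X_i).$$
Here $\mathsf Q$ is a homogeneous quadratic map with bounded coefficients determined by the earlier data. The expansion also holds when $|\bar Y|$ exceeds the small constant, since all its terms are bounded. The same expansion, with the same $\mathsf L$ and $\mathsf Q$, holds on each half of the block.

The mean of $\mathsf Q(\bar Y)$ is a fixed vector divided by the sample size. The jackknife therefore cancels that mean and preserves the linear term. Third mixed moments of these sample means are $O(n^{-2})$, and their absolute moments of order $a$ are $O(n^{-a/2})$. Conditionally on the earlier data, on $\mathcal E$, it follows that
$$\mathbb E(\hat\theta_j-\theta_0)=O(n^{-3/2}),\qquad\mathbb E(\hat\theta_j-\theta_0)(\hat\theta_j-\theta_0)^\top=\frac{\mathcal I(\hat h)^{-1}}n+O(n^{-2}).\tag{12}$$

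**Step 3: summing the blocks.** Put $U_j=n_j(\hat\theta_j-\theta_0)$. Off $\mathcal E$, the estimator $\hat\theta_j$ is bounded. So (11) and (12) give
$$\mathbb EU_jU_j^\top\preceq n_jV+C\ell I .$$
The block sizes grow geometrically, so $\sum_{i<j}U_i$ has $L^2$ norm $O(\sqrt{n_j})$. By (12), the conditional mean of $U_j$ given the earlier data has $L^2$ norm $O(n_j^{-1/2})$. The cross term between $U_j$ and $\sum_{i<j}U_i$ is therefore $O(1)$.

There are at most $\log_2N$ blocks, so
$$\mathbb E\Big(\sum_jU_j\Big)\Big(\sum_jU_j\Big)^\top\preceq(N-t_0)V+C\ell\log N\cdot I .$$
Multiply by $N/(N-t_0)^2$, and use $t_0\le N/2$ and $t_0=O(\ell)$. ∎

### B.4 Proof of Theorem 4

In both parts the residual is $\varphi_\theta=Y-\theta^\top\tilde X$.

**(a)** Let $Z$ consist of an index $\iota$ uniform on $\{1,\dots,d\}$ and independent signs $\chi_1,\dots,\chi_M,\zeta_2,\dots,\zeta_p$. Let $\mathcal V_m$ be spanned by $\zeta_2,\dots,\zeta_p$ and the functions $\sqrt d\,\mathbf 1\{\iota=i\}\chi_m$, $i\le d$.

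For $s\in\{\pm1\}^d$, put $f_{m,s}=s_\iota\chi_m$. Let $\beta^2=\ell_0/(2n)$. Model $(m,s)$ is defined as follows:

- $\tilde X_1$ is a sign with conditional mean $\beta f_{m,s}(Z)$;
- $\tilde X_a=\zeta_a/\sqrt p$ for $a\ge2$;
- $Y$ is an independent uniform sign.

Then $\theta_0=0$, $\sigma^2=1$, and Assumption 1 holds with $A=2$. The $(1,1)$ entry of $\mathcal I(\mathcal V)$ is $\beta^2\|P_{\mathcal V}f_{m,s}\|^2$, which equals $\beta^2$ for $\mathcal V=\mathcal V_m$. The event in the theorem thus requires $\|P_{\mathcal V}f_{m,s}\|^2\ge1/2$, where $\mathcal V$ is the span of $\hat h$.

Fix a space $\mathcal V$ of dimension at most $p$. By orthogonality, $\|P_{\mathcal V}f_{m,s}\|^2=s^\top Q_ms/d$, with $0\preceq Q_m\preceq I$ and $\sum_m\operatorname{tr}Q_m\le p$. At most $2p$ indices have $\|Q_m\|_{\rm op}\ge1/2$. For uniform $s$ and a standard Gaussian vector $W$,
$$\mathbb Ee^{s^\top Q_ms/4}=\mathbb Ee^{W^\top Q_m^{1/2}s/\sqrt2}\le\mathbb Ee^{W^\top Q_mW/4}=\det(I-Q_m/2)^{-1/2}\le e^{p/2}.$$
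Since $d\ge32p$, the fraction of pairs $(m,s)$ for which $\mathcal V$ succeeds is at most
$$\frac{2p}Me^{p/2-d/8}\le e^{-\ell_0}.$$

The likelihood ratio of each model against the model with $\beta=0$ has second moment $(1+\beta^2)^n\le e^{\ell_0/2}$. By Cauchy–Schwarz, the success probability averaged over $(m,s)$ is at most $(e^{\ell_0/2}e^{-\ell_0})^{1/2}=e^{-\ell_0/4}$.

**(b)** Take $\Theta=[-3/4,3/4]$, $|\theta_0|\le1/2$ and $\beta^2=\log M/(4N)\le1/4$. Let $Z$ consist of a fair bit $b$ and independent signs $\chi_1,\dots,\chi_M$. Model $(m,\theta_0)$ is defined as follows:

- If $b=1$, then $\tilde X=1$ and $Y$ is a sign with mean $\theta_0$.
- If $b=0$, then $(\tilde X,Y)$ has conditional density $1+\beta\chi_m(x+\theta_0y)$ relative to the uniform law on $\{\pm1\}^2$.

The CMR holds at $\theta_0$. Use the kernels
$$k_j(z,z')=bb'+(1-b)(1-b')\chi_j\chi_j' .$$
Each satisfies $R_{k_j}(\theta)\ge(\theta-\theta_0)^2/4$, and Assumption 2 holds with absolute constants. Put $v(\theta)=2(1-\theta^2)$. Direct calculation in model $(m,\theta_0)$ gives
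$$V_{k_m}=\frac{2\{1-\theta_0^2+\beta^2(1+\theta_0^2)\}}{(1+\beta^2)^2}\le v(\theta_0)-\frac{\beta^2}4.\tag{13}$$

For fixed $\theta_0$, let $L_m$ be the likelihood ratio of the sample against the model with $\beta=0$. Under that model, $\mathbb EL_mL_{m'}=1$ for $m\ne m'$, and $\mathbb EL_m^2\le e^{N\beta^2}=M^{1/4}$. The uniform mixture over $m$ is therefore within total variation distance $M^{-3/8}\le N^{-2}$ of the model with $\beta=0$. We may clip $\hat\theta$ to $[-1/2,1/2]$, so its risks under these two laws differ by at most $N^{-2}$.

The model with $\beta=0$ has Fisher information $1/v(\theta)$ per observation. Write $f_\theta$ for its sample density, and give $\theta$ the prior $q(\theta)=2\cos^2(\pi\theta)$ on $[-1/2,1/2]$. Following the weighted van Trees argument [29], set
$$\mathsf S=\frac{\partial_\theta(vqf_\theta)}{qf_\theta}.$$
Integration by parts gives $\mathbb E[(\hat\theta-\theta)\mathsf S]=\mathbb Ev$. Also
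$$\mathbb E\mathsf S^2=N\,\mathbb Ev+\int\frac{((vq)')^2}{q},$$
and the last integral is a finite absolute constant. By Cauchy–Schwarz,
$$N\,\mathbb E(\hat\theta-\theta)^2\ge\mathbb Ev-C/N .$$
Transfer this bound to the mixture and subtract (13). Averaged over $(m,\theta_0)$, the excess of the normalized risk over $V_{k_m}$ is at least
$$\frac{\beta^2}4-\frac{C+1}N=\frac{\log M-C'}{16N}. \qquad ∎$$
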